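\documentclass{article}
\usepackage[a4paper,left=3cm,right=3cm,top=3.5cm,bottom=3.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Ac}{\mathcal{A}_c}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\title{A Single Symplectic Euler Step Approximates Hamiltonian Flows in the Mean for Every Step Size\\ in Two or More Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The symplectic kernel predictor of Herkert, Ehring and Haasdonk replaces the time-$\Delta T$ flow of a Hamiltonian system by one implicit symplectic Euler step for a learned potential. Its convergence theory needs a generating function of the flow, which for nonquadratic Hamiltonians is guaranteed only for small $\Delta T$. It is shown here that, for approximation in $L^r$ with $1\le r<\infty$ on compact sets, this restriction disappears when there are $n\ge2$ degrees of freedom. The $L^r$-limits of globally and stably solvable one-step predictors are then exactly the $L^r$-maps that do not compress volume. For the complete flow of a $C^2$ Hamiltonian and a Mat\'ern kernel of order greater than two, accuracy $\eps$ is reached with a number of centers polynomial in $1/\eps$, and the exponent depends neither on the Hamiltonian nor on $\Delta T$. Lower bounds show that both $n\ge2$ and $r<\infty$ are needed. For $n$ uncoupled pendula of unit length below the separatrix, the step size $\pi/(2\sqrt g)$ is the exact limit of uniform approximation, and for $n=1$ also of mean approximation. Beyond this limit the norm of the potential must grow at least like $1/\eps$. The results concern the existence of predictors and not a particular training algorithm.
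\end{abstract}

\section{Introduction}
A Hamiltonian system with $n$ degrees of freedom is a differential equation
\[
\dot x=J_{2n}\nabla\Ham(x),\qquad x=(q,p)\in\R^{2n},\qquad
J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
\]
We always assume that $\Ham\in C^2(\R^{2n})$ and that the flow $\Phi^t$ exists for all times. The maps $\Phi^t$ are symplectic and hence preserve volume. Our running example consists of $n$ uncoupled pendula of unit mass and length,
\begin{equation}\label{eq:pend}
\Ham_n(q,p)=\sum_{i=1}^n\Big(\tfrac12p_i^2+g(1-\cos q_i)\Big),\qquad g>0.
\end{equation}

Herkert, Ehring and Haasdonk \cite{HEH} predict the state after a large time step $\Delta T$ by a single symplectic Euler step for a learned potential $s:\R^{2n}\to\R$. After absorbing the factor $\Delta T$ into $s$, their prediction $\Psi_s(q,p)=(Q,P)$ is the solution of
\begin{equation}\label{eq:pred}
p=P+\nabla_qs(q,P),\qquad Q=q+\nabla_Ps(q,P).
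\end{equation}
The potential is a kernel expansion obtained by Hermite--Birkhoff (HB) interpolation of gradient data. Convergence is proved in \cite[Theorem~2]{HEH} under several assumptions. Two of them are that \eqref{eq:pred} is uniquely solvable and that the flow has a type~II generating function, i.e., that $\Phi^{\Delta T}$ is itself of the form \eqref{eq:pred}. For nonquadratic Hamiltonians, such a function is obtained on suitable charts if $\Delta T<\log2/L$, where $L$ bounds $\nabla^2\Ham$ on a compact invariant set \cite[Theorem~4]{HEH}. For the pendulum with $g=9.81$, this means $\Delta T\lesssim0.07$.

Some restriction is unavoidable for an exact representation. By \eqref{eq:pred}, the mixed variables $(q,P)$ must determine $p$, and for the pendulum this fails when $\Delta T$ is large. A surrogate, however, only has to approximate the flow. The objective of this work is to determine how large the step can be for that purpose. The answer depends on the norm and on the dimension. For example, for large $\Delta T$ no uniquely solvable kernel predictor approximates one pendulum well in mean square, whereas two uncoupled pendula can be approximated to any accuracy.

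The form \eqref{eq:pred} also underlies the generating function networks of Chen and Tao \cite{ChenTao}. The parameter-dependent extension \cite{HEH2} of the kernel predictor again assumes a generating function. In \cite{Hu}, an exact potential is constructed for analytic Hamiltonians and small steps, and \cite{Saltzis} discusses the degeneration of generating functions for the harmonic oscillator. Architectures built from explicit layers \cite{Jin,Burby} become universal by composing many layers; see also \cite{BergerTuraev}. He \cite{He} studies what a single explicit layer can do and reports that additional width does not help in experiments. We are not aware of an earlier approximation theorem for a single implicit step that applies to flows without a generating function.

The closest mathematical results concern the approximation of measure-preserving maps. Lax \cite{Lax} approximates such maps by permutations of cubes, and Brenier and Gangbo \cite{BG} approximate them in $L^r$ by diffeomorphisms. Approximation in measure by Hamiltonian diffeomorphisms goes back to Katok \cite{Katok}; see also \cite[Lemma~4.6]{Policastro} and \cite[Lemma~14]{KPS}, where cubes are moved by vertical and horizontal translations. These results use compositions freely, and they give no information when the target is already a Hamiltonian flow. The difficulty here is that $\partial P/\partial p$ must be invertible at every point, and this property is not preserved by composition. We take the reduction to cubes from these works. Our oscillating potentials follow the idea of corrugations in convex integration \cite{Gromov} and of Alberti's Lusin theorem for gradients \cite{Alberti}, and their scales are chosen successively as in \cite{AK}.

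Our results, stated for Mat\'ern kernels of order $\nu>2$, are the following.
\begin{enumerate}
\item For $n\ge2$ and $1\le r<\infty$, we determine the $L^r$-closure on compact sets of the admissible predictors, which are uniquely and stably solvable on all of $\R^{2n}$ (Theorem~\ref{thm:closure}). It contains $\Phi^{\Delta T}$ for every $\Delta T$, and polynomially many centers suffice for these flows (Theorem~\ref{thm:rate}).
\item For $n\ge2$, we characterize the finite training sets that an admissible predictor can interpolate exactly (Theorem~\ref{thm:interp}).
\item For every $n$, uniform approximation on compact sets is possible if $\Delta T\le\pi/(2L)$, where $L$ is a global bound for $\nabla^2\Ham$ (Theorem~\ref{thm:small}). The constant $\pi/2$ is optimal (Corollary~\ref{cor:pend}).
\item If $\det(\partial P/\partial p)$ changes sign for the flow on a connected open set, the uniform error of all continuous predictors is bounded away from zero. For $n=1$, so is the mean error (Theorem~\ref{thm:floor}). If two regular points have the same mixed variables, mean accuracy $\eps$ requires a potential of norm at least $c/\eps$ (Theorem~\ref{thm:cost}).
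\end{enumerate}

Section~\ref{sec:back} collects facts on admissible potentials and kernel expansions. Section~\ref{sec:exist} contains the existence results and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:pend} applies them to the pendulum, and Section~\ref{sec:concl} concludes. The main construction is carried out in the appendix.

\section{Background on Admissible Potentials and Kernel Expansions}\label{sec:back}
We write $|\cdot|$ for the maximum norm and $B_R:=[-R,R]^{2n}$. Distances, Lipschitz constants and $L^r$-norms of vector fields refer to this norm. The Euclidean and spectral norms are denoted by $\|\cdot\|_2$, and $\|A\|_\infty:=\sup\|A\|_2$ for matrix-valued functions. The norm $\|f\|_{C^l}$ is the largest supremum of a partial derivative of order at most $l$. For a map with components $(\mathbf Q,\mathbf P)$, we use the Jacobian blocks
\[
\mathbf B:=\partial_p\mathbf Q,\qquad \mathbf C:=\partial_q\mathbf P,\qquad \mathbf D:=\partial_p\mathbf P,
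\]
and call $\Xi(q,p):=(q,\mathbf P(q,p))$ its \emph{mixed map}. Thus $\det D\Xi=\det\mathbf D$.

\begin{definition}[Admissible potential]
For $s\in C^2(\R^{2n})$, let $G_s:=I_n+(\partial_{q_i}\partial_{P_j}s)_{i,j=1}^n$. We call $s$ \emph{admissible} if $\nabla s$ and $\nabla^2s$ are bounded and $\inf\det G_s>0$. The set of admissible potentials in $C_c^\infty(\R^{2n})$ is denoted by $\Ac$.
\end{definition}

\noindent For admissible $s$, the maps
\[
X_s(q,P):=(q,P+\nabla_qs(q,P)),\qquad Y_s(q,P):=(q+\nabla_Ps(q,P),P)
\]
are proper and have Jacobian determinant $\det G_s$. By Hadamard's theorem, a proper local diffeomorphism of $\R^{2n}$ is a diffeomorphism. Hence \eqref{eq:pred} has exactly one solution for every $(q,p)$, and $\Psi_s=Y_s\circ X_s^{-1}$ is a $C^1$-diffeomorphism of $\R^{2n}$. It is symplectic \cite[Theorem~VI.3.3]{HLW}. Differentiating \eqref{eq:pred} shows that $\Psi_s$ is globally Lipschitz and that
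\begin{equation}\label{eq:blocks}
\mathbf D=G_s^{-1},\qquad \mathbf C=-G_s^{-1}\,\nabla_q^2s,\qquad \mathbf B=\nabla_P^2s\;G_s^{-1},
\end{equation}
where the right-hand sides are evaluated at $(q,P)$. Outside the support of $s$, the map $\Psi_s$ is the identity.

To keep track of polynomial bounds, we use the following terminology for objects depending on a parameter $N\ge2$.

\begin{definition}[Moderate objects]
A positive number is \emph{moderate} if it lies in $[N^{-C},N^C]$. A smooth function $f$ is moderate if it vanishes for $|x|>N^C$ and $\|f\|_{C^l}\le N^{C_l}$ for every $l$. A potential $s\in\Ac$ is moderate if, in addition, $\det G_s\ge N^{-C}$. The exponents may depend on $n$, $l$, the integrability exponent $r$ and the kernel, but on nothing else.
\end{definition}

\noindent Sums and products of a fixed number of moderate functions are moderate. If $F_1-\mathrm{id}$ and $F_2-\mathrm{id}$ are moderate, then so is $F_2\circ F_1-\mathrm{id}$. If $F_1$ is moreover a diffeomorphism with $\det DF_1\ge N^{-C}$, then $F_1^{-1}-\mathrm{id}$ is moderate. Indeed, by the chain rule and Cramer's rule, every derivative of $F_1^{-1}$ is a fixed polynomial in derivatives of $F_1$ and $1/\det DF_1$, evaluated at $F_1^{-1}$.

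We first recall the classical criterion for a generating function (cf.\ \cite[Theorem~3]{HEH}) in the form that we need.

\begin{lemma}[Recognition of a single step]\label{lem:recog}
Let $\Psi$ be a symplectic map of $\R^{2n}$ of class $C^l$, $1\le l\le\infty$, that is the identity outside $B_R$ and whose block $\mathbf D$ is invertible everywhere. Then $\Psi=\Psi_s$ for an admissible $s\in C^{l+1}$ supported in $B_R$.
\end{lemma}

\begin{proof}
By connectedness, $\det\mathbf D>0$. The mixed map $\Xi$ is a proper local diffeomorphism, so $(q,P)$ are global coordinates. The one-form $(p-P)\cdot dq+(Q-q)\cdot dP$ has exterior derivative $\sum_i(dQ_i\wedge dP_i-dq_i\wedge dp_i)=0$ and vanishes on the connected set $\R^{2n}\setminus B_R$. It therefore has a primitive $s(q,P)$ supported in $B_R$. This gives \eqref{eq:pred} and $G_s=\mathbf D^{-1}\circ\Xi^{-1}$.
\end{proof}

\noindent The next lemma says when two steps can be merged into one. Its hypothesis involves only one diagonal block of each Hessian, so neither step has to be close to the identity.

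\begin{lemma}[Merging two steps]\label{lem:merge}
Let $s_1,s_2\in\Ac$ satisfy $\|\nabla_q^2s_2\|_\infty\,\|\nabla_P^2s_1\|_\infty\le\frac12$. Then $\Psi_{s_2}\circ\Psi_{s_1}=\Psi_s$ for some $s\in\Ac$. If $s_1$ and $s_2$ are moderate, then so is $s$.
\end{lemma}

\begin{proof}
By \eqref{eq:blocks}, with each factor evaluated at the appropriate point, the composition $\Psi$ has the block
\[
\mathbf D=\mathbf C_2\mathbf B_1+\mathbf D_2\mathbf D_1=G_{s_2}^{-1}\big(I_n-\nabla_q^2s_2\,\nabla_P^2s_1\big)G_{s_1}^{-1}.
\]
The determinant of the middle factor lies in $[2^{-n},2^n]$, so Lemma~\ref{lem:recog} applies. In the moderate case, $\Psi-\mathrm{id}$ is moderate and $\det\mathbf D$ lies between two moderate numbers. Hence $\Xi^{-1}-\mathrm{id}$ and $\nabla s=(p-\mathbf P,\mathbf Q-q)\circ\Xi^{-1}$ are moderate, and $\det G_s\ge N^{-C}$. The bound on $s$ itself follows by integration.
\end{proof}

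\subsection{Passage to kernel expansions}
We fix a Mat\'ern kernel $k(x,y)=\phi(x-y)$ of order $\nu>2$ on $\R^{2n}$, that is,
\[
\widehat\phi(\omega)=c_0\,(c_1+\|\omega\|_2^2)^{-\nu-n},\qquad c_0,c_1>0.
\]
This includes the Mat\'ern-$\frac52$ kernel of \cite{HEH} with any fixed shape parameter. The function $\phi$ is integrable and has bounded continuous derivatives up to order four. The reproducing kernel Hilbert space $H_k$ is the Sobolev space $H^{\nu+n}(\R^{2n})$ \cite[Chapter~10]{Wendland}, so $\|s\|_{C^2}\le C\|s\|_{H_k}$. A \emph{kernel expansion with $m$ centers} is a function of the form used in \cite{HEH},
\[
s=\sum_{j=1}^mc_j\,\partial^{(2)}_{\ell_j}k(\cdot,z_j),\qquad z_j\in\R^{2n},\quad \ell_j\in\{1,\dots,2n\},
\]
where $\partial^{(2)}$ acts on the second argument.

\begin{lemma}[Stability]\label{lem:stab}
For admissible $s$ there are $\rho_s,C_s>0$ such that every $\tilde s\in C^2$ with $\|\tilde s-s\|_{C^2}\le\rho\le\rho_s$ is admissible and satisfies $\sup|\Psi_{\tilde s}-\Psi_s|\le C_s\rho$. If $s\in\Ac$ is moderate, then $\rho_s$ and $C_s$ can be chosen moderate.
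\end{lemma}

\begin{proof}
For $\rho\le1$ we have $|\det G_{\tilde s}-\det G_s|\le C(n)(2+\|s\|_{C^2})^{n-1}\rho$, which gives admissibility for small $\rho$. For $x=X_{\tilde s}(\xi)$ we have $|x-X_s(\xi)|\le\rho$, and thus
\[
|\Psi_{\tilde s}(x)-\Psi_s(x)|\le|Y_{\tilde s}(\xi)-Y_s(\xi)|+|\Psi_s(X_s(\xi))-\Psi_s(x)|\le(1+\Lip\Psi_s)\rho.\qedhere
\]
\end{proof}

\begin{lemma}[Global kernel approximation]\label{lem:kernel}
For $s\in C_c^\infty(\R^{2n})$ and $\rho>0$ there is a kernel expansion $\tilde s$ with $\|\tilde s-s\|_{C^2}\le\rho$. If $s$ and $\rho$ are moderate, then the number of centers and $\|\tilde s\|_{H_k}$ are at most $N^C$.
\end{lemma}

\begin{proof}
Multiplication by $1/\widehat\phi$ is continuous on the Schwartz space. Hence $s=\phi*f$ for a Schwartz function $f$, and each Schwartz seminorm of $f$ is at most a power of $N$ if $s$ is moderate. Fix $0\le b\in C_c^\infty((-1,1))$ with integral one. For $R\ge1$ and $x=(x_1,x')$, set
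\[
f_0(x):=\frac1R\,b\Big(\frac{x_1}R\Big)\int_\R f(t,x')\,dt,\qquad
f_1(x):=\int_{-\infty}^{x_1}(f-f_0)(t,x')\,dt.
\]
The value $f_1(x)$ is the integral of $f(t,x')$ against a function of $t$ that is bounded by one and vanishes unless $|x_1|\le\max(|t|,R)$. Therefore
\[
\int(1+|x|)|f_1|\,dx\le A:=4R^2\int(1+|x|)^2|f|\,dx.
\]
We have $s=\phi*f_0+(\partial_1\phi)*f_1$, and $\|\phi*f_0\|_{C^2}\le\|\phi\|_{L^1}\|f_0\|_{C^2}$ is at most $1/R$ times a seminorm of $f$. Choose $R$ such that this is at most $\rho/2$.

For $M\in\N$, divide $B_M$ into $(2M^2)^{2n}$ cubes $W_j$ of side $1/M$ with centers $z_j$, and put
\[
\tilde s:=\sum_j\Big(\int_{W_j}f_1\Big)\,\partial_1\phi(\cdot-z_j)=-\sum_j\Big(\int_{W_j}f_1\Big)\,\partial_1^{(2)}k(\cdot,z_j).
\]
The mean value theorem on the cubes and the bound $\int_{|x|>M}|f_1|\le A/M$ give
\[
\|\tilde s-(\partial_1\phi)*f_1\|_{C^2}\le(2n+1)\|\phi\|_{C^4}A/M.
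\]
This is at most $\rho/2$ for large $M$. Moreover, $\|\tilde s\|_{H_k}\le A\|\partial_1\phi\|_{H_k}$. In the moderate case, $R$, $A$ and $M$ are at most powers of $N$.
\end{proof}

\noindent By Lemmas~\ref{lem:stab} and~\ref{lem:kernel}, every predictor with a potential in $\Ac$ is a uniform limit of admissible kernel predictors. We may therefore carry out all constructions in $\Ac$.

\section{On the Existence of One-Step Predictors for Large Time Steps}\label{sec:exist}
Throughout this section, $n\ge2$ and $1\le r<\infty$. An \emph{$a$-cube} is a set $a(z+[0,1)^{2n})$ with $z\in\Z^{2n}$. The basic result is that one step can realize any assignment of cubes, up to a small mean error.

\begin{theorem}[Transport of cubes]\label{thm:cubes}
Let $n\ge2$, $1\le r<\infty$ and $a,\eps\in(0,1]$. Let $W_1,\dots,W_\lambda$ and $W_1',\dots,W_\lambda'$ be two families, each consisting of pairwise distinct $a$-cubes. Then there is $s\in\Ac$ with
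\[
\sum_{l=1}^\lambda\int_{W_l}\dist\big(\Psi_s(x),W_l'\big)^r\,dx\le\eps^r.
\]
If $a,\eps\ge1/N$ and all cubes lie in $B_N$, then $s$ can be chosen moderate.
\end{theorem}

\noindent The proof is given in the appendix. It cuts the cubes into thin slices so that the slices have distinct mixed coordinates. The slices are then moved by $2n+4$ coordinate shears and one linear squeeze. The shears are not symplectic, but each is imitated outside a small set by an oscillating symplectic step, and Lemma~\ref{lem:merge} merges all these steps into one.

We now use Theorem~\ref{thm:cubes} to identify all maps that admissible predictors can approximate.

\begin{theorem}[Closure of the one-step predictors]\label{thm:closure}
Let $n\ge2$ and $1\le r<\infty$, let $K\subset\R^{2n}$ be compact, and let $F\in L^r(K,\R^{2n})$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\vol(F^{-1}(E))\le\vol(E)$ for every Borel set $E\subset\R^{2n}$;
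\item[(ii)] there are admissible kernel expansions $s_i$ with $\Psi_{s_i}\to F$ in $L^r(K)$;
\item[(iii)] there are admissible potentials $s_i$ with $\Psi_{s_i}\to F$ in measure on $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). Assume (iii) and let $0\le\varphi\in C_c(\R^{2n})$. Since the $\Psi_{s_i}$ are volume-preserving bijections, dominated convergence gives
\[
\int_K\varphi\circ F=\lim_{i\to\infty}\int_K\varphi\circ\Psi_{s_i}\le\int_{\R^{2n}}\varphi.
\]
This implies (i).

Assume (i), fix $\eps\in(0,1)$, and enumerate the $\eps$-cubes as $T_1,T_2,\dots$. By (i) and inner regularity, there are finitely many compact sets $E_j\subset F^{-1}(T_j)$ with $\vol(E_j)<\vol(T_j)$ such that $Z:=K\setminus\bigcup_jE_j$ satisfies
\[
\int_Z(1+|F|^r)\,dx\le\eps^r.
\]
Let $a=\eps/M$ with $M\in\N$, let $W_1,\dots,W_\lambda$ be the $a$-cubes meeting $K$, and let $E_j^a$ be the union of those meeting $E_j$. By compactness, $\vol(E_j^a\setminus E_j)\to0$ as $M\to\infty$. For large $M$, the sets $E_j^a$ are pairwise disjoint and $\vol(E_j^a)<\vol(T_j)$. We can then assign distinct $a$-cubes $W_l'\subset T_j$ to the cubes $W_l\subset E_j^a$. To the remaining $W_l$ we assign distinct members of $\{W_1,\dots,W_\lambda\}$ that have not yet been used as targets.

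For $x\in W_l$, let $F_a(x)$ be the center of $W_l'$. On $\bigcup_jE_j$ we have $|F_a-F|\le\eps$. On $K\setminus\bigcup_jE_j^a$ we have $|F_a|\le R_0:=1+\max_K|x|$. On $\bigcup_j(E_j^a\setminus E_j)$, the function $F_a$ is bounded independently of $M$. Hence, as $M\to\infty$,
\[
\|F_a-F\|_{L^r(K)}\le\big(\vol(K)^{1/r}+1+R_0\big)\eps+o(1).
\]
Theorem~\ref{thm:cubes} gives $s\in\Ac$ with $\|\Psi_s-F_a\|_{L^r(K)}\le\eps+a\vol(K)^{1/r}$. Thus $F$ is an $L^r(K)$-limit of predictors with potentials in $\Ac$, and Lemmas~\ref{lem:stab} and~\ref{lem:kernel} yield (ii).
\end{proof}

\noindent Every flow map satisfies (i). For flow maps, the size of the surrogate can also be bounded.

\begin{theorem}[Algebraic convergence for every step size]\label{thm:rate}
Let $n\ge2$ and $1\le r<\infty$. There is $\gamma>0$, depending only on $n$, $r$ and the kernel, with the following property. For every $\Ham\in C^2(\R^{2n})$ with complete flow, every $\Delta T>0$ and every compact $K$, there is $\eps_0>0$ such that for each $\eps\in(0,\eps_0]$ some admissible kernel expansion $s$ with $m$ centers satisfies
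\[
\|\Psi_s-\Phi^{\Delta T}\|_{L^r(K)}\le\eps,\qquad m\le\eps^{-\gamma},\qquad\|s\|_{H_k}\le\eps^{-\gamma}.
\]
\end{theorem}

\begin{proof}
Put $N:=\eps^{-2}$ and $a:=1/N$, and let $W_1,\dots,W_\lambda$ be the $a$-cubes meeting $K$. We use the matching argument of Lax \cite{Lax}. The image under $\Phi^{\Delta T}$ of any $i$ of these cubes has volume $ia^{2n}$, so it meets at least $i$ different $a$-cubes. By Hall's marriage theorem, there are distinct $a$-cubes $W_l'$ with $W_l'\cap\Phi^{\Delta T}(W_l)\ne\emptyset$. For small $\eps$, all these cubes lie in $B_N$.

Let $\Lambda$ be a Lipschitz constant of $\Phi^{\Delta T}$ on a cube containing the $1$-neighborhood of $K$. For $x\in W_l$ and any $y\in\R^{2n}$,
\[
|y-\Phi^{\Delta T}(x)|\le\dist(y,W_l')+(1+\Lambda)a.
\]
Theorem~\ref{thm:cubes} with tolerance $1/N$ therefore gives a moderate potential in $\Ac$ with error at most $\big(1+(1+\Lambda)\vol(K)^{1/r}\big)/N$. By Lemmas~\ref{lem:stab} and~\ref{lem:kernel}, we can replace it by an admissible kernel expansion with $m,\|s\|_{H_k}\le N^C$, changing the predictor by at most $1/N$ at every point. The total error is $O(\eps^2)$, and hence at most $\eps$ for small $\eps$. Take $\gamma=2C$.
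\end{proof}

\noindent Since the predictor preserves volume, few of its trajectories visit a given small set. Mean accuracy therefore carries over to repeated prediction.

\begin{corollary}[Trajectories]
Let $n\ge2$, $\Delta T>0$, $I\in\N$ and $\eps\in(0,1)$, and let $K$ be compact. There is an admissible kernel expansion $s$ such that $\max_{1\le i\le I}|\Psi_s^i(x)-\Phi^{i\Delta T}(x)|\le\eps$ for all $x\in K$ outside a set of volume at most $\eps$.
\end{corollary}

\begin{proof}
Let $K'$ be a closed cube containing the $1$-neighborhood of $\bigcup_{i=0}^I\Phi^{i\Delta T}(K)$. Let $\Lambda\ge1$ be a Lipschitz constant of $\Phi^{\Delta T}$ on $K'$, and set $\rho:=\eps/(I\Lambda^I)$. By Theorem~\ref{thm:rate} and Markov's inequality, we can choose $s$ such that $Z:=\{x\in K':|\Psi_s(x)-\Phi^{\Delta T}(x)|>\rho\}$ has volume at most $\eps/I$. Then $\bigcup_{i=0}^{I-1}\Psi_s^{-i}(Z)$ has volume at most $\eps$. For $x\in K$ outside this set, induction shows that the predicted trajectory stays in $K'$ and that its error after $i\le I$ steps is at most $i\Lambda^i\rho\le\eps$.
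\end{proof}

\noindent Lastly, we consider exact interpolation. For training pairs $x_0^j=(q^j,p^j)$, $x_1^j=(Q^j,P^j)$ with mixed arguments $\xi_j:=(q^j,P^j)$, the HB conditions of \cite{HEH} read
\begin{equation}\label{eq:HB}
\nabla s(\xi_j)=J_{2n}^\top(x_1^j-x_0^j),\qquad j=1,\dots,M.
\end{equation}
They have a solution whenever the $\xi_j$ are distinct, but that solution need not define a uniquely solvable predictor.

\begin{theorem}[Admissible HB interpolation]\label{thm:interp}
Let $n\ge2$ and let the pairs $(x_0^j,x_1^j)$, $j=1,\dots,M$, be distinct. An admissible solution of \eqref{eq:HB} exists if and only if each of the three families $(x_0^j)$, $(x_1^j)$ and $(\xi_j)$ consists of pairwise distinct points. In this case, for any $F$ satisfying Theorem~\ref{thm:closure}(i), the kernel expansions in Theorem~\ref{thm:closure}(ii) can be chosen to satisfy \eqref{eq:HB}.
\end{theorem}

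\begin{proof}
Condition \eqref{eq:HB} says that $X_s(\xi_j)=x_0^j$ and $Y_s(\xi_j)=x_1^j$. Since $X_s$ and $Y_s$ are bijections, a repetition in one family forces a repeated pair. This proves necessity. For the other assertions, we show that any $s\in\Ac$ can be modified to satisfy \eqref{eq:HB}, with an arbitrarily small change of $\Psi_s$ in $L^r(\R^{2n})$.

The points $\tilde x_0^j:=X_s(\xi_j)$ are distinct and have the same positions $q^j$ as the $x_0^j$. For $n\ge2$, the space of ordered tuples of distinct points of $\R^n$ is path-connected. Hence $(x_0^j)$ can be deformed into $(\tilde x_0^j)$ with the positions fixed and with mutual distances at least $4\rho$, for some $\rho>0$. We discretize this deformation into finitely many moves that keep the mutual distances at least $3\rho$. Each move takes one point $(q^*,p^*+e)$ to $(q^*,p^*)$, with $|e|/\rho$ as small as we wish.

Fix $\chi\in C_c^\infty((-1,1)^n)$ equal to one near the origin. For such a move and $0<\delta\le\rho$, let
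\[
\theta(q,P):=e^\top(q-q^*)\,\chi\Big(\frac{q-q^*}\delta\Big)\chi\Big(\frac{P-p^*}\rho\Big).
\]
Then $\|G_\theta-I_n\|_\infty\le C|e|/\rho$ uniformly in $\delta$, so $\theta\in\Ac$. Since $\nabla\theta(q^*,p^*)=(e,0)$, the map $\Psi_\theta$ performs the move, and it fixes the other points. Moreover, $\|\nabla_P^2\theta\|_\infty=O(\delta)$, and $\Psi_\theta-\mathrm{id}$ is bounded uniformly in $\delta$ and supported on a set of volume $O(\delta^n)$. We compose the current predictor on the right with these maps, beginning with the last move, and choose each $\delta$ after the preceding ones. By Lemma~\ref{lem:merge}, the potential remains in $\Ac$. Each composition changes the predictor by $O(\delta^{n/r})$ in $L^r$.

The resulting predictor maps $x_0^j$ to $Y_s(\xi_j)$, where $s$ is the original potential. These points are distinct and have the momenta $P^j$. We move them to the $x_1^j$ in the same way, now composing on the left. The move from $(Q^*,P^*)$ to $(Q^*+e,P^*)$ is performed by
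\[
\theta(q,P):=e^\top(P-P^*)\,\chi\Big(\frac{P-P^*}\delta\Big)\chi\Big(\frac{q-Q^*}\rho\Big),\qquad\|\nabla_q^2\theta\|_\infty=O(\delta).
\]
This yields $s^*\in\Ac$ satisfying \eqref{eq:HB}.

Finally, approximate $s^*$ by a kernel expansion $\tilde s$ using Lemma~\ref{lem:kernel}. The functionals $f\mapsto\partial_\ell f(\xi_j)$ are linearly independent on $H_k\supset C_c^\infty$, so their Gramian is invertible. The HB interpolant of the residuals $\nabla(s^*-\tilde s)(\xi_j)$ is thus a kernel expansion whose $C^2$-norm tends to zero with $\|s^*-\tilde s\|_{C^2}$. Adding it to $\tilde s$ and applying Lemma~\ref{lem:stab} completes the proof.
\end{proof}

\section{On the Limits of One-Step Prediction}\label{sec:lower}
We now allow any $n\ge1$. To locate the limit of uniform approximation, we first give a range of step sizes in which it is possible. The angle estimate in the proof is elementary and of the same kind as in Yorke's bound on periods \cite{Yorke}.

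\begin{theorem}[Uniform approximation up to $\pi/(2L)$]\label{thm:small}
Let $L>0$, let $\|\nabla^2\Ham\|_2\le L$ on $\R^{2n}$, and let $K$ be compact. If $0<\Delta T<\pi/(2L)$, there is an admissible $s\in C_c^2(\R^{2n})$ with $\Psi_s=\Phi^{\Delta T}$ on $K$. If $0<\Delta T\le\pi/(2L)$, then $\Phi^{\Delta T}$ is a uniform limit on $K$ of admissible kernel predictors.
\end{theorem}

\begin{proof}
Let $L\Delta T<\pi/2$. Fix $\chi\in C_c^\infty(\R,[0,1])$ with $\chi=1$ on $[-1,1]$, and set
\[
\Ham^R(x):=\chi\big(R^{-1}\log(1+\|x\|_2^2)\big)\,\Ham(x),\qquad R\ge1.
\]
For $i=1,2$, the derivatives of order $i$ of the cutoff factor are $O(R^{-1}(1+|x|)^{-i})$. Since $|\Ham|\le C(1+|x|)^2$ and $|\nabla\Ham|\le C(1+|x|)$, we obtain $L':=\|\nabla^2\Ham^R\|_\infty\le L+O(1/R)$. For large $R$, we have $L'\Delta T<\pi/2$, and the time-$\Delta T$ flows of $\Ham^R$ and $\Ham$ agree on $K$.

Let $z(t)$ solve the variational equation of $\Ham^R$ along any trajectory, with $z(0)=(0,v)\ne0$. Since $\|\dot z\|_2\le L'\|z\|_2$, the unit vector $z/\|z\|_2$ moves with speed at most $L'$. Hence the angle between $z(0)$ and $z(\Delta T)=(\mathbf Bv,\mathbf Dv)$ is less than $\pi/2$, which means $v^\top\mathbf Dv>0$. Thus $\mathbf D$ is invertible, and Lemma~\ref{lem:recog} gives $s$.

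Mollification and Lemmas~\ref{lem:stab} and~\ref{lem:kernel} give the kernel predictors. The endpoint follows because $\Phi^t\to\Phi^{\Delta T}$ uniformly on $K$ as $t\to\Delta T$.
\end{proof}

\begin{remark}
The angle estimate only uses the Hessian along the trajectory. The invertibility of $\mathbf D$ in \cite[Theorem~4]{HEH} therefore holds with $\pi/2$ in place of $\log2$.
\end{remark}

\noindent The lower bounds do not require admissibility. For $s\in C^1(\R^{2n})$ and open $U\subset\R^{2n}$, a \emph{branch} of $s$ is any map $\Psi:U\to\R^{2n}$ such that $(Q,P)=\Psi(q,p)$ solves \eqref{eq:pred}. If $\nabla s$ is bounded and \eqref{eq:pred} is uniquely solvable on $U$, then the branch is locally bounded and has a closed graph, so it is continuous. In the rest of this section, $\mathbf D$ and $\Xi$ refer to the flow map $\Phi^{\Delta T}$.

\begin{theorem}[Lower bound for the prediction error]\label{thm:floor}
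Let $U$ be open and connected, and let $\det\mathbf D$ take both positive and negative values on $U$. There is $c>0$ such that every continuous branch $\Psi$ of every $s\in C^1(\R^{2n})$ satisfies
\[
\sup_U|\Psi-\Phi^{\Delta T}|\ge c,\qquad\text{and, if $n=1$,}\qquad\|\Psi-\Phi^{\Delta T}\|_{L^1(U)}\ge c.
\]
\end{theorem}

\begin{proof}
Let $\Xi_\Psi(q,p)=(q,\mathbf P_\Psi(q,p))$ be the mixed map of $\Psi$. By \eqref{eq:pred}, $X_s\circ\Xi_\Psi=\mathrm{id}$, so $\Xi_\Psi$ is continuous and injective. Such a map on a connected open set either preserves or reverses orientation. That is, the degree $\deg(\Xi_\Psi,V,\xi)$ has the same value $\pm1$ for all balls $V$ with $\overline V\subset U$ and all $\xi\in\Xi_\Psi(V)$; see \cite{FG}.

Choose $x_\pm\in U$ with $\pm\det\mathbf D(x_\pm)>0$. Choose balls $V_\pm$ about these points such that $\overline{V_\pm}\subset U$ and $\Xi$ is injective on $\overline{V_\pm}$. Then $\deg(\Xi,V_\pm,\Xi(x_\pm))=\pm1$. If the uniform error were smaller than $\min_\pm\dist(\Xi(x_\pm),\Xi(\partial V_\pm))$, homotopy invariance would give the same two degrees for $\Xi_\Psi$. This is a contradiction.

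Now let $n=1$. On any open square in $U$, the continuous function $\mathbf P_\Psi(q,p')-\mathbf P_\Psi(q,p)$ has no zero on the connected set of triples with $p<p'$. Since $U$ is connected, $\mathbf P_\Psi$ is either increasing in $p$ on all such squares or decreasing on all of them. Suppose that it is increasing. Choose $\rho,\mu>0$, independently of $\Psi$, such that the square of half-side $\rho$ about $x_-=(q_-,p_-)$ lies in $U$ and $\mathbf D\le-\mu$ on it. The error $e:=|\Psi-\Phi^{\Delta T}|$ then satisfies
\[
e(q,p_-+t)+e(q,p_--t)\ge2\mu t\qquad\text{for }|q-q_-|<\rho,\ 0<t<\rho.
\]
Integration gives $\|e\|_{L^1(U)}\ge2\mu\rho^3$. In the decreasing case, use $x_+$ instead.
\end{proof}

\noindent For $n\ge2$, Theorem~\ref{thm:rate} excludes a positive lower bound on the mean error. The lack of a generating function appears instead in the size of the potential.

\begin{theorem}[Lower bound for the potential]\label{thm:cost}
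Let the open set $U$ contain points $x_1\ne x_2$ with $\Xi(x_1)=\Xi(x_2)$ and $\det\mathbf D(x_i)\ne0$ for $i=1,2$. There are $c,\eps_0>0$ such that, whenever a measurable branch $\Psi$ of $s\in C^1(\R^{2n})$ satisfies $\|\Psi-\Phi^{\Delta T}\|_{L^1(U)}\le\eps$ with $0<\eps\le\eps_0$, we have
\[
\Lip(\nabla s)\ge c/\eps,\qquad\text{and, if $s\in H_k$,}\qquad\|s\|_{H_k}\ge c/\eps.
\]
\end{theorem}

\begin{proof}
There are neighborhoods $U_1,U_2\subset U$ of $x_1,x_2$, at distance $\rho>0$ from each other, that $\Xi$ maps diffeomorphically onto the same ball $V$. We may assume that $|\det\mathbf D|\le\Lambda$ on both. Let $g_i:V\to U_i$ be the inverse maps, and let $e:=|\Psi-\Phi^{\Delta T}|$. A change of variables gives
\[
\int_V(e\circ g_1+e\circ g_2)\,d\xi\le\Lambda\eps.
\]
Hence there is $\xi\in V$ at which the integrand is at most $C\eps$, where $C:=\Lambda/\vol(V)$. Write $g_i(\xi)=(q,p^{(i)})$, and let $P^{(i)}$ be the momenta predicted by $\Psi$ at these two points. The exact momenta coincide, so $|P^{(1)}-P^{(2)}|\le C\eps$, whereas $|p^{(1)}-p^{(2)}|\ge\rho$. By \eqref{eq:pred},
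\[
|\nabla_qs(q,P^{(1)})-\nabla_qs(q,P^{(2)})|\ge\rho-C\eps.
\]
For $\eps\le\rho/(2C)$, this yields $\Lip(\nabla s)\ge\rho/(2C\eps)$. The second bound follows because the $H_k$-norm controls the $C^2$-norm.
\end{proof}

\section{The Pendulum Example}\label{sec:pend}
We apply these results to \eqref{eq:pend} on $U:=\Omega^n$, where
\[
\Omega:=\big\{(q,p)\in\R^2:\ |q|<\pi,\ \tfrac12p^2+g(1-\cos q)<2g\big\}
\]
is the domain of the pendulum experiment in \cite{HEH}. For $1\le r\le\infty$, let $E_r(\Delta T)$ be the infimum of $\|\Psi_s-\Phi^{\Delta T}\|_{L^r(U)}$ over all kernel expansions for which \eqref{eq:pred} is uniquely solvable on $U$.

\begin{corollary}[Exact step-size limits]\label{cor:pend}
Let $T^\star:=\pi/(2\sqrt g)$. Then $E_r(\Delta T)=0$ exactly for the following step sizes $\Delta T>0$:
\[
\begin{array}{c|cc}
 & n=1 & n\ge2\\\hline
1\le r<\infty & \Delta T\le T^\star & \text{all }\Delta T\\
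r=\infty & \Delta T\le T^\star & \Delta T\le T^\star
\end{array}
\]
For $n\ge2$, $r<\infty$, $\Delta T>T^\star$ and small $\eps$, the infimum of $\|s\|_{H_k}$ over the expansions with error at most $\eps$ lies between $c\,\eps^{-1}$ and $\eps^{-\gamma}$. Moreover, the constant $\pi/2$ in Theorem~\ref{thm:small} is optimal for every $n$ and $L$.
\end{corollary}

\begin{proof}
In the symplectic coordinates $(\mu q,p/\mu)$ with $\mu=g^{1/4}$, the Hessian of $\Ham_n$ is diagonal with entries $\sqrt g\cos q_i$ and $\sqrt g$. This rescaling turns the predictor of $s(q,P)$ into that of $s(q/\mu,\mu P)$, and it preserves admissibility. Theorem~\ref{thm:small} with $L=\sqrt g$ thus gives an admissible potential in $C_c^2$ that is exact on $\overline U$ whenever $\Delta T<T^\star$. As in the last step of its proof, $E_r(\Delta T)=0$ follows for all $r$ and $\Delta T\le T^\star$. The upper right entry is Theorem~\ref{thm:rate}.

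Let $\Delta T>T^\star$. For one pendulum started at $(0,p)$ with $0\le p<2\sqrt g$, let $\psi(p)$ be the momentum at time $\Delta T$. The quarter period of this orbit is continuous in $p>0$. It tends to $T^\star$ as $p\to0$ and to infinity as $p\to2\sqrt g$. It therefore equals $\Delta T$ for some $p^*>0$, and $\psi(p^*)=0=\psi(0)$.

The function $\psi$ is real-analytic and positive near $2\sqrt g$, so it does not vanish identically on $[0,p^*]$. Choose a regular value strictly between zero and a nonzero extreme value of $\psi$ on this interval. At the first and the last point of $(0,p^*)$ where this value is attained, $\psi'$ has opposite signs. Place the first pendulum at either of these two initial states, and all other pendula at the first one. We obtain two points of $U$ with the same mixed variables at which $\det\mathbf D$ has opposite signs.

Theorem~\ref{thm:floor} and H\"older's inequality now complete the table. Theorems~\ref{thm:cost} and~\ref{thm:rate} give the norm bounds. Finally, the rescaled Hamiltonian with $g=L^2$ satisfies the hypothesis of Theorem~\ref{thm:small}, and Theorem~\ref{thm:floor} applies to it for every $\Delta T>\pi/(2L)$.
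\end{proof}

\noindent For $g=9.81$, the exact limit is $T^\star\approx0.5015$, compared with the sufficient bound $0.0707$ in \cite{HEH}. The nonlinear spring--mass chain of \cite{HEH} has $n=3$ and compact energy levels, so Theorem~\ref{thm:rate} applies to it for every $\Delta T$.

\section{Conclusion and Outlook}\label{sec:concl}
In two or more degrees of freedom, one globally solvable symplectic Euler step approximates every complete $C^2$ Hamiltonian flow in $L^r$, $r<\infty$, on compact sets, whatever the step size. In one degree of freedom, and in the uniform norm, the step-size restriction is real. Under a global Hessian bound $L$, its sharp value is $\pi/(2L)$. For large steps and $n\ge2$, a small mean-square test error thus implies neither a small worst-case error nor the existence of a generating function.

Three questions remain open. First, our construction uses $2n+4$ nested scales, and we have not tried to match the exponent $\gamma$ of Theorem~\ref{thm:rate} with the exponent one of Theorem~\ref{thm:cost}. Second, we do not know whether the approximating predictors can be kept uniformly bounded on $K$ as $\eps\to0$. Third, we do not claim that minimum-norm or $f$-greedy interpolation finds these potentials. Theorem~\ref{thm:interp} shows that HB interpolation with the additional constraint $\det G_s>0$ is feasible for $n\ge2$ and generic data, and it would be of interest to find an efficient algorithm for this problem.

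\section*{Appendix}
We prove Theorem~\ref{thm:cubes} after three lemmas. For a fixed index $j$, we write $\hat x$ for the vector $x$ with its $j$-th coordinate removed, and $e_j$ for the $j$-th unit vector.

The first lemma is the only step of the construction that needs $n\ge2$. A \emph{lattice shear in direction $j$} is a map $z\mapsto z+\omega(\hat z)e_j$ of $\Z^{2n}$, where $\omega:\Z^{2n-1}\to\Z$ has finite support.

\begin{lemma}[Routing on the lattice]\label{lem:route}
Let $n\ge2$. Consider finitely many distinct points $(z_q,z_p)\in\Z^n\times\Z^n$ with distinct destinations $(z_q,z_p')$, where all entries have absolute value at most $E\in\N$. There are $n+2$ lattice shears in directions $j>n$ whose composition takes each point to its destination. The values and supports of their functions $\omega$ are bounded by $(2E+1)^n$. The same holds with the roles of positions and momenta exchanged.
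\end{lemma}

\begin{proof}
Put $\Gamma(y):=\sum_{i=1}^n(2E+1)^{i-1}y_i$, and define $\Gamma'$ in the same way with $y_1$ and $y_2$ exchanged. Both functions are injective on $\{-E,\dots,E\}^n$ and bounded there by $\frac12(2E+1)^n$. In each of the following steps, $\omega$ is set to zero on lattice lines that contain none of the points.
\begin{enumerate}
\item Replace the first momentum coordinate by $\Gamma(z_p)$. The increment depends only on the other momentum coordinates, so this is a lattice shear.
\item Each point is now identified by $z_q$ and its first momentum coordinate. With $n-1$ shears, we can therefore set the second momentum coordinate to $\Gamma'(z_p')$ and the $i$-th to $z'_{p,i}$ for $i\ge3$.
\item Since the destinations are distinct, each point is now also identified by $z_q$ and its second momentum coordinate. One shear sets the first momentum coordinate to $z'_{p,1}$.
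\item The difference $\Gamma'(z_p')-z'_{p,2}$ depends only on the $z'_{p,i}$ with $i\ne2$. One more shear subtracts it from the second momentum coordinate.\qedhere
\end{enumerate}
\end{proof}

\noindent Next, we imitate a coordinate shear by a step that can be merged using Lemma~\ref{lem:merge}. We need a cutoff of the identity whose negative slope is small. Fix even functions $\chi_0,\chi_1\in C_c^\infty(\R,[0,1])$ with equal integrals such that $\chi_0=1$ and $\chi_1=0$ on $[-1,1]$. For $T\ge1$ and $0<\mu\le1$, set
\[
\zeta_{T,\mu}(t):=\int_0^t\big(\chi_0(\tau/T)-\mu\chi_1(\mu\tau/T)\big)\,d\tau.
\]
This function has compact support, equals $t$ for $|t|\le T$, and satisfies $-\mu\le\zeta_{T,\mu}'\le1$. It is moderate if $T$ and $\mu$ are.

\begin{lemma}[Oscillating shear]\label{lem:shear}
Let $j\in\{1,\dots,2n\}$, $v\in C_c^\infty(\R^{2n-1})$, $R\ge1$ and $\kappa,\eta,\sigma\in(0,1)$. There are $\theta\in\Ac$ and a measurable set $Z\subset B_R$ with $\vol(Z)\le\eta$ such that
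\begin{enumerate}
\item[(a)] $\|\nabla_P^2\theta\|_\infty\le\sigma$ if $j>n$, and $\|\nabla_q^2\theta\|_\infty\le\sigma$ if $j\le n$;
\item[(b)] $|\Psi_\theta(x)-x-v(\hat x)e_j|\le\kappa(1+|x|)$ for $x\in B_R\setminus Z$;
\item[(c)] $|\Psi_\theta(x)|\le2|x|+\|v\|_\infty/\kappa+1$ for all $x\in B_R$.
\end{enumerate}
If $v,R,\kappa,\eta,\sigma$ are moderate, then $\theta$ can be chosen moderate.
\end{lemma}

\noindent The shear will be replaced by a weak dilation about the distant center $-v/\kappa$. This makes the bound (c) independent of $\eta$, which is what allows every $r<\infty$.

\begin{proof}
Let $j^*\in\{1,\dots,2n\}$ be the conjugate index, $|j^*-j|=n$. Put $\eta':=\eta/(4R)^{2n}$ and $M:=2/\eta'$. By rescaling a fixed bump function, choose a smooth $1$-periodic function $b$ with mean one and $0\le b\le M$ that vanishes outside $[0,\eta']+\Z$. Define
\[
f(y):=\int_0^y\frac{1+\kappa b(t)}{1+\kappa}\,dt,\qquad
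w:=\begin{cases}f-\mathrm{id},&j>n,\\ f^{-1}-\mathrm{id},&j\le n.\end{cases}
\]
Then $f(y+1)=f(y)+1$ and $\frac12\le f'\le M$. In both cases, $w$ is $1$-periodic, $|w|\le1$, and $1/M\le1+w'\le M$.

Set $c:=-v/\kappa$ and $\zeta:=\zeta_{T,1/(2M)}$ with $T:=2(R+\|c\|_\infty)+1$. Let $\chi(\hat\xi):=\prod_{i\ne j}\chi_0(\xi_i/(R+2))$. For $\xi=(q,P)$ and $0<\delta\le1$, define
\[
u(\xi):=\chi(\hat\xi)\,\zeta\big(\xi_j-c(\hat\xi)\big),\qquad
\theta(\xi):=\delta\,w(\xi_{j^*}/\delta)\,u(\xi).
\]
Below, the constants in $O(\delta)$ are independent of $\delta$ and of the point. They are at most $N^C$ if the data are moderate.

\medskip\noindent\emph{Admissibility.} With $w$ and its derivatives evaluated at $\xi_{j^*}/\delta$,
\begin{align*}
\nabla\theta&=w'u\,e_{j^*}+\delta w\nabla u,\\
\nabla^2\theta&=\delta^{-1}w''u\,e_{j^*}e_{j^*}^\top+w'\big(e_{j^*}\nabla u^\top+\nabla u\,e_{j^*}^\top\big)+\delta w\nabla^2u.
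\end{align*}
The diagonal $n\times n$ block that does not contain the index $j^*$ is $O(\delta)$. This gives (a) for small $\delta$. The first term of the Hessian does not contribute to $G_\theta$, and the second contributes a matrix of rank at most one with trace $w'\partial_ju$. Hence
\[
\det G_\theta=1+w'\,\partial_ju+O(\delta).
\]
We have $-1/(2M)\le\partial_ju\le1$. If $\partial_ju\ge0$, then $1+w'\partial_ju$ is a convex combination of $1$ and $1+w'$. If $\partial_ju<0$, then $|w'\partial_ju|\le\frac12$. In both cases,
\begin{equation}\label{eq:slope}
1+w'\,\partial_ju\ge1/M.
\end{equation}
Thus $\det G_\theta\ge1/(2M)$ and $\theta\in\Ac$ for small $\delta$.

\medskip\noindent\emph{The predictor.} We claim that, for small $\delta$ and $x=(q,p)\in B_R$,
\begin{equation}\label{eq:dil}
\Psi_\theta(x)=x+\Big(\frac1{f'(x_{j^*}/\delta)}-1\Big)\big(x_j-c(\hat x)\big)e_j+O(\delta).
\end{equation}
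First let $j=n+i$, and put $t:=w'(q_i/\delta)=f'(q_i/\delta)-1$. Equation \eqref{eq:pred} gives $Q=q+O(\delta)$ and $A(P)=p+O(\delta)$, where $A(P):=P+t\,u(q,P)e_i$. The map $A$ of $\R^n$ changes only the $i$-th coordinate, and by \eqref{eq:slope} its slope in that coordinate is at least $1/M$. It is therefore bijective, with $\Lip(A^{-1})\le M(1+nM\|u\|_{C^1})$.

Let $P^0$ agree with $p$ except for $P_i^0:=c(\hat x)+(p_i-c(\hat x))/(1+t)$. Since $1+t\ge\frac12$, we have $|P_i^0-c(\hat x)|\le T$. Hence $u(q,P^0)=P_i^0-c(\hat x)$ and $A(P^0)=p$. It follows that $P=P^0+O(\delta)$, which proves \eqref{eq:dil} in this case.

Now let $j=i\le n$. Equation \eqref{eq:pred} gives $p=P+\delta w\nabla_qu$, so $P=p+O(\delta)$. For small $\delta$, we thus have $u(\xi)=\xi_i-c(\hat\xi)$ near the point $(q,P)$. In particular, $p_i=P_i+\delta w(P_i/\delta)$, i.e., $p_i/\delta=f^{-1}(P_i/\delta)$. Consequently,
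\[
1+w'(P_i/\delta)=1/f'(p_i/\delta).
\]
Inserting this and $c(\hat\xi)=c(\hat x)+O(\delta)$ into $Q=q+w'u\,e_i+O(\delta)$ proves \eqref{eq:dil}.

\medskip\noindent\emph{The exceptional set.} Let $Z:=\{x\in B_R:x_{j^*}/\delta\in[0,\eta']+\Z\}$. Then
\[
\vol(Z)\le(2R)^{2n-1}(2R+2\delta)\eta'\le\eta.
\]
Choose $\delta$ so small that the remainder in \eqref{eq:dil} is at most $\kappa$. Outside $Z$ we have $1/f'-1=\kappa$, so the main displacement in \eqref{eq:dil} is $(\kappa x_j+v(\hat x))e_j$. This gives (b). Everywhere $|1/f'-1|\le1$, which gives (c). For moderate data, all smallness requirements are met by a moderate $\delta$, and then $\theta$ is moderate.
\end{proof}

\noindent The last ingredient turns slices that are thin in $q_1$ into slices that are thin in $p_1$. For $\lambda\ge1$, let $S_\lambda$ be the linear map that multiplies $q_1$ by $\lambda$, divides $p_1$ by $\lambda$, and fixes the other coordinates.

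\begin{lemma}[Squeeze]\label{lem:squeeze}
For $\lambda,R\ge1$ there is $s_0\in\Ac$ with $\Psi_{s_0}=S_\lambda$ on $B_R$. It can be chosen moderate if $\lambda$ and $R$ are.
\end{lemma}

\begin{proof}
Let $\zeta:=\zeta_{R+1,1/(2\lambda)}$ and $0<\delta\le1/(R+1)$, and set
\[
s_0(q,P):=(\lambda-1)\,\zeta(q_1)\,\zeta(P_1)\,\chi,\qquad \chi:=\prod_{i=2}^n\chi_0(\delta q_i)\chi_0(\delta P_i).
\]
Then
\[
\det G_{s_0}=1+(\lambda-1)\zeta'(q_1)\zeta'(P_1)\chi+O(\delta)\ge\tfrac12+O(\delta).
\]
This is at least $\frac14$ for small $\delta$, and a moderate $\delta$ suffices for moderate data. Near $B_R$ we have $s_0=(\lambda-1)q_1P_1$. For $x\in B_R$, the point $S_\lambda x$ therefore solves \eqref{eq:pred}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubes}]
Let $R_0\ge1$ be such that all cubes lie in $B_{R_0}$, and recall that $\lambda$ is the number of cubes in each family.

\medskip\noindent\emph{Step 1: Slices with distinct mixed indices.}
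We use two rectangular grids with cells $\prod_i[h_iz_i,h_i(z_i+1))$, $z\in\Z^{2n}$. In the \emph{source grid}, the width $h_i$ is $a/\lambda$ in the direction $q_1$ and $a$ in all other directions. In the \emph{target grid}, it is $a/\lambda$ in the direction $p_1$ and $a$ otherwise. The squeeze $S_\lambda$ maps the source cell with index $z$ onto the target cell with the same index.

Each $W_l$ consists of $\lambda$ source cells, and each $W_l'$ consists of $\lambda$ target cells. For $t=0,\dots,\lambda-1$, pair the source cell $z=(z_q,z_p)$ of $W_l$ with the target cell $z'=(z_q',z_p')$ of $W_l'$, where these cells are determined by
\[
z_{q,1}\equiv t,\qquad z'_{p,1}\equiv t+l\pmod\lambda.
\]
The mixed index $(z_q,z_p')$ determines $t$ and $l$. Thus each of the three families $(z_q,z_p)$, $(z_q,z_p')$ and $(z_q',z_p')$ consists of $\lambda^2$ distinct points. By Lemma~\ref{lem:route}, $n+2$ lattice shears in momentum directions take the first family to the second. Another $n+2$ lattice shears in position directions take the second to the third. Let $V\ge1$ bound all their functions $|\omega|$.

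\medskip\noindent\emph{Step 2: Smooth shears.}
For $0<\beta<\frac14$, the \emph{$\beta$-core} of a cell is $\prod_i[h_i(z_i+\beta),h_i(z_i+1-\beta)]$. Choose $\varphi_\beta\in C_c^\infty((0,1),[0,1])$ equal to one on $[\beta,1-\beta]$, with derivatives of order $i$ of size $O(\beta^{-i})$. To a lattice shear in direction $j$ we associate the map $x\mapsto x+v(\hat x)e_j$ with
\[
v(\hat x):=h_j\sum_{\hat z\in\Z^{2n-1}}\omega(\hat z)\prod_{i\ne j}\varphi_\beta(x_i/h_i-z_i).
\]
Here we use the source grid for the momentum shears and the target grid for the position shears. Note that $\|v\|_\infty\le V$ for every $\beta$.

Let $\ell:=2n+5$. Denote by $T_1,\dots,T_\ell$ the momentum shears, the squeeze $T_{n+3}=S_\lambda$, and the position shears, in this order. If $x^0$ lies in the $2\beta$-core of a source cell of $W_l$, then the points $x^i:=T_i(x^{i-1})$ lie in $2\beta$-cores of the respective grid, and $x^\ell$ lies in the $2\beta$-core of the paired cell of $W_l'$. Within distance $\beta a/\lambda$ of $x^{i-1}$, the map $T_i$ is a translation or the squeeze, and hence $\lambda$-Lipschitz.

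\medskip\noindent\emph{Step 3: Symplectic replacements.}
We choose the parameters in the following order. First set
\[
R_1:=(2\lambda)^\ell(R_0+V+1),
\]
and choose $\beta$ such that $8n\beta(2R_0)^{2n}(2R_1)^r=\eps^r/2$. Then set
\[
\kappa:=\frac{\beta a}{2\ell\lambda^{\ell+1}R_1},\qquad
R_2:=(2\lambda)^\ell(R_0+V/\kappa+1),\qquad
\eta:=\frac{\eps^r}{2\ell(2R_2)^r}.
\]
Let $\Theta_{n+3}:=\Psi_{s_0}$ be given by Lemma~\ref{lem:squeeze} with $R=R_2$. For $i\ne n+3$, apply Lemma~\ref{lem:shear} to the shear $T_i$ with the parameters $R_2,\kappa,\eta,\sigma_i$. This gives a predictor $\Theta_i$ and an exceptional set $Z_i$. The numbers $\sigma_i$ are fixed in Step~4, and the following estimates hold for any choice of them.

For $x\in\bigcup_lW_l$, let $y^0:=x$ and $y^i:=\Theta_i(y^{i-1})$. By Lemma~\ref{lem:shear}(c) and Lemma~\ref{lem:squeeze}, the quantity $|y^i|+V/\kappa+1$ grows by a factor of at most $2\lambda$ in each step that starts in $B_{R_2}$. By induction, all $y^i$ lie in $B_{R_2}$.

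Call $x$ \emph{regular} if $y^{i-1}\notin Z_i$ for all $i\ne n+3$. Since the $\Theta_i$ preserve volume, the points that are not regular form a set of volume at most $\ell\eta$. For regular $x$, Lemma~\ref{lem:shear}(b) shows that $|y^i|+V+1$ also grows by a factor of at most $2\lambda$ in each step. Hence
\[
|y^i|\le R_1,\qquad|y^i-T_i(y^{i-1})|\le2\kappa R_1\qquad(i=1,\dots,\ell).
\]
Suppose in addition that $x=x^0$ lies in the $2\beta$-core of a source cell of $W_l$. By induction and Step~2,
\[
|y^i-x^i|\le2i\lambda^i\kappa R_1\le\beta a/\lambda.
\]
Thus $y^\ell\in W_l'$.

The points of $\bigcup_lW_l$ outside the $2\beta$-cores have total volume at most $8n\beta(2R_0)^{2n}$. For $\Psi:=\Theta_\ell\circ\dots\circ\Theta_1$, we conclude that
\[
\sum_{l=1}^\lambda\int_{W_l}\dist(\Psi(x),W_l')^r\,dx\le8n\beta(2R_0)^{2n}(2R_1)^r+\ell\eta(2R_2)^r=\eps^r.
\]

\medskip\noindent\emph{Step 4: Merging into one step.}
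Start with $s:=s_0$. For $i=n+2,n+1,\dots,1$ in turn, choose
\[
\sigma_i:=\big(2+2\|\nabla^2s\|_\infty\big)^{-1}
\]
for the current potential $s$. The shear $T_i$ has a momentum direction, so the potential $\theta$ of $\Theta_i$ satisfies $\|\nabla_P^2\theta\|_\infty\le\sigma_i$. By Lemma~\ref{lem:merge}, $\Psi_s\circ\Theta_i$ has a potential in $\Ac$, which becomes the new $s$.

Continue with $i=n+4,\dots,\ell$, using the same rule for $\sigma_i$. Now $T_i$ has a position direction, so $\|\nabla_q^2\theta\|_\infty\le\sigma_i$, and Lemma~\ref{lem:merge} applies to $\Theta_i\circ\Psi_s$. At the end, $\Psi=\Psi_s$ with $s\in\Ac$.

\medskip\noindent\emph{Step 5: Polynomial bounds.}
Suppose that $a,\eps\ge1/N$, and take $R_0=N$. Then $\lambda\le(2N^2)^{2n}$, and the entries of all indices $z,z'$ are at most $\lambda N^2$ in absolute value. By Lemma~\ref{lem:route}, $V$ can be chosen moderate. The explicit formulas above then show that $R_1,\beta,\kappa,R_2,\eta$ and the functions $v$ are moderate, and so is $s_0$ by Lemma~\ref{lem:squeeze}. In each round of Step~4, a moderate $s$ gives a moderate $\sigma_i$, hence a moderate $\theta$ by Lemma~\ref{lem:shear}, and hence a moderate new $s$ by Lemma~\ref{lem:merge}. There are $2n+4$ rounds, independently of $N$, so the final potential is moderate.
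\end{proof}

\end{document}
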